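\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bm}{{\boldsymbol m}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cX}{{\mathcal X}}

\begin{document}
\title{\huge \bf Thin and Thick Optimal Plans in\\ Matrix-valued Mass Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the support of optimal plans in the matrix-valued transport problem of Ning, Georgiou and Tannenbaum, where rotation is penalized with a weight $\lambda$. We replace their bound $4\lambda$ on the failure of monotonicity by the best possible one, $2\lambda$. This is the first of a family of inequalities for cycles, and the family has a converse in every dimension. We then show that some optimal plan is always concentrated on a set of measure zero. Nevertheless, for an open set of positive definite $2\times2$ marginals on two intervals, another optimal plan has a positive density on the whole rectangle.
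\end{abstract}

\section{Introduction}

In optimal mass transport (OMT) with quadratic cost, two probability densities are joined by a unique optimal plan. This plan lies on the graph of the gradient of a convex function \cite{Brenier,Villani}. It is therefore monotone, and it is concentrated on a set of measure zero.

To compare power spectra of multivariable time-series, Ning, Georgiou and Tannenbaum \cite{NGT} extended OMT to matrix-valued densities on the line, adding a cost of rotation with weight $\lambda>0$. Their main geometric result \cite[Proposition 3]{NGT} is that any two points in the support of an optimal plan satisfy
\begin{equation}\label{eq:old}
(x_2-x_1)(y_1-y_2)\le 4\lambda .
\end{equation}
They obtained $2\lambda$ for a restricted problem in which the orientation of the mass is fixed in advance \cite[Proposition 5]{NGT}. They also asserted that optimal plans are not confined to sets of measure zero. Inequality \eqref{eq:old} leaves room for this but does not decide it. Later work on matrix-valued transport has largely concerned other formulations, e.g., the dynamic ones in \cite{CGT,BV}, and we know of no improvement of \eqref{eq:old}.

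We prove three results. (1) In every dimension, the support of an optimal plan lies in the $\lambda$-subdifferential of a convex function. This gives \eqref{eq:old} with $2\lambda$, which is sharp for every matrix size $n\ge2$. Conversely, every compact subset of an $\varepsilon$-subdifferential with $\varepsilon<\lambda$ lies in the support of a unique optimal plan, for some $n$ (Theorem \ref{thm:mono}). (2) For all marginals, some optimal plan is concentrated on a Lebesgue null set, and Lebesgue measure cannot be replaced here by a finer Hausdorff measure (Theorem \ref{thm:thin}). (3) For $n=2$, on the line, optimal plans with a positive density exist for an open set of positive definite marginals and weights $\lambda$ (Theorem \ref{thm:thick}). Thus the phenomenon asserted in \cite{NGT} does occur, and can persist under perturbation of the data, but it never occurs when the optimal plan is unique.

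\section{Preliminaries on Optimal Mass Transport}

A set in $\mR^N\times\mR^N$ is cyclically monotone if any points $(X_1,Y_1),\dots,(X_k,Y_k)$ in it satisfy
\begin{equation}\label{eq:cm}
\sum_{i=1}^k Y_i\cdot(X_{i+1}-X_i)\le0,\qquad X_{k+1}:=X_1 .
\end{equation}
We need one fact from the scalar theory \cite[Section 2.3]{Villani}. If a probability measure with finite second moments minimizes the integral of $|X-Y|^2$ among all measures with the same two marginals, then its support is cyclically monotone.

Throughout, the \emph{support} of a measure is the smallest closed set that carries it. We call a measure \emph{thin} if it is concentrated on a Borel set of Lebesgue measure zero. A thin measure may have a large support. For instance, extreme doubly stochastic measures on the square are thin, by a theorem of Lindenstrauss \cite{Lindenstrauss}, while Losert \cite{Losert} found one with full support. The Lebesgue measure of a set $E$ is written $|E|$.

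We also use Graves' theorem \cite{Graves}: a $C^1$ map between Banach spaces whose derivative at a point is surjective sends every neighborhood of that point onto a neighborhood of its image.

\section{Matrix-valued plans and their lifts}

Let $\cD$ be the set of $n\times n$ complex positive semi-definite matrices of trace one. Write $\langle A,B\rangle=\tr(AB)$, and let $\|\cdot\|_{\rm F}$ be the corresponding norm. On $\cD$ we have $0\le\langle A,B\rangle\le1$, and the value $1$ is taken only when $A=B$ has rank one. Let $\cF$ be the family of Borel functions $\bmu$ on $\mR^d$, with positive semi-definite $n\times n$ values, such that $\tr\bmu$ is a probability density with finite second moment. The setting of \cite{NGT} is $d=1$.

\subsection{Plans and their cost}

A plan between $\bmu_0,\bmu_1\in\cF$ is a positive semi-definite $n^2\times n^2$ matrix-valued measure $\bm$ on $\mR^d\times\mR^d$ whose two partial traces have marginals $\bmu_0$ and $\bmu_1$, respectively. As in the scalar case, one must allow measures in order to have minimizers. Put $\pi=\tr\bm$. The partial traces are then $A\pi$ and $B\pi$, with Borel functions $A(x,y),B(x,y)\in\cD$, and the constraints read
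\begin{equation}\label{eq:marg}
\int\varphi(x)A\,d\pi=\int\varphi\,\bmu_0\,dx,\qquad
\int\varphi(y)B\,d\pi=\int\varphi\,\bmu_1\,dy
\end{equation}
for all bounded continuous $\varphi$. The problem of \cite{NGT} is to minimize
\begin{equation}\label{eq:cost}
\cC(\bm)=\int\big(|x-y|^2+\lambda\|A-B\|_{\rm F}^2\big)\,d\pi .
\end{equation}
Only the partial traces enter, and any $(\pi,A,B)$ satisfying \eqref{eq:marg} comes from the plan $(A\otimes B)\pi$. We therefore identify $\bm$ with the pair $(A\pi,B\pi)$. Uniqueness, convex combinations and weak convergence refer to this pair. The support and the thinness of $\bm$ are those of $\pi$. The set of optimal plans is denoted by $\cO$.

Marginals of rank one leave no freedom in $A$ and $B$. Indeed, if $\bmu_0=\rho_0a$, with $\rho_0$ scalar and $a(x)\in\cD$ of rank one, then \eqref{eq:marg} gives $\int\langle a(x),A\rangle\,d\pi=1$. Hence
\begin{equation}\label{eq:rigid}
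A(x,y)=a(x)\qquad\pi\text{-a.e.},
\end{equation}
and the same applies to $\bmu_1$ and $B$.

\subsection{Lifting to a scalar problem}

It is useful to treat $A$ and $B$ as additional coordinates. Lifts of this type are used for unbalanced transport in \cite{LMS} and, with a simplex in place of $\cD$, for vector-valued transport in \cite{CGN}. The \emph{lift} of $\bm$ is the image of $\pi$ under $(x,y)\mapsto(x,A(x,y),y,B(x,y))$. In the Euclidean variables
\[
X=(x,\sqrt\lambda A),\qquad Y=(y,\sqrt\lambda B),
\]
the integrand of \eqref{eq:cost} is $|X-Y|^2$.

\begin{lem}\label{lem:lift}
The set $\cO$ is nonempty, convex and weakly compact. The lift of each optimal plan has cyclically monotone support in the variables $(X,Y)$.
\end{lem}

\begin{proof}
Let $\Gamma$ be the set of probability measures $\gamma$ on $(\mR^d\times\cD)^2$ that satisfy \eqref{eq:marg}, with $\gamma$ in place of $\pi$ and with $A,B$ as coordinates. It contains the lift of $\bmu_0\otimes\bmu_1$. It is convex, closed and tight, hence weakly compact. The functional $\int|X-Y|^2d\gamma$ is finite, affine and lower semi-continuous on $\Gamma$, so its minimizers form a nonempty compact convex set $\Gamma_*$.

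Projecting $A\gamma$ and $B\gamma$ to the variables $(x,y)$ gives a plan $p(\gamma)$, and $p$ is affine and continuous. The matrices of $p(\gamma)$ are the conditional expectations of $A$ and $B$ given $(x,y)$. By Jensen's inequality, $p$ does not increase the cost. On the other hand, the lift of a plan $\bm$ has cost $\cC(\bm)$ and projects to $\bm$. Thus $\cO=p(\Gamma_*)$, and lifts of optimal plans belong to $\Gamma_*$. Finally, membership in $\Gamma$ depends only on the laws of $X$ and of $Y$. Each element of $\Gamma_*$ is therefore an optimal scalar plan between its own marginals.
\end{proof}

\section{On the geometry of optimal plans}

We measure the failure of \eqref{eq:cm} by its average over the points of a cycle.

\begin{defn}
For a nonempty set $\cS\subset\mR^d\times\mR^d$, let
\[
\Lambda(\cS)=\sup\ \frac1k\sum_{i=1}^k y_i\cdot(x_{i+1}-x_i),
\]
where the supremum is over $k\ge1$ and $(x_1,y_1),\dots,(x_k,y_k)\in\cS$, with $x_{k+1}=x_1$.
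\end{defn}

Rockafellar's construction \cite{Rockafellar} gives the geometric meaning of this number. We have $\Lambda(\cS)\le\varepsilon$ if and only if $\cS$ lies in the $\varepsilon$-subdifferential of a convex function $u:\mR^d\to\mR\cup\{+\infty\}$. This means that $u(x)$ is finite and
\begin{equation}\label{eq:subdiff}
u(x')\ge u(x)+y\cdot(x'-x)-\varepsilon\qquad\text{for all }(x,y)\in\cS,\ x'\in\mR^d .
\end{equation}
In one direction, sum \eqref{eq:subdiff} around a cycle. In the other, fix $(x_1,y_1)\in\cS$, and let $u(x)$ be the supremum of $\sum_{i=1}^k\big(y_i\cdot(x_{i+1}-x_i)-\varepsilon\big)$ over finite sequences in $\cS$ starting at $(x_1,y_1)$, with $x_{k+1}=x$. Then $u(x_1)\le0$. Appending $(x,y)$ to a sequence gives \eqref{eq:subdiff}, and the choice $x'=x_1$ shows that $u(x)$ is finite. If $|y|\le L$ on $\cS$, this function $u$ is finite everywhere and $L$-Lipschitz.

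\begin{thm}\label{thm:mono}
Let $d\ge1$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] For all $n$ and all $\bmu_0,\bmu_1\in\cF$, the support $\cS$ of every optimal plan satisfies $\Lambda(\cS)\le\lambda$. In particular, any two of its points satisfy
\begin{equation}\label{eq:new}
(x_2-x_1)\cdot(y_1-y_2)\le2\lambda .
\end{equation}
\item[(b)] Let $K\subset\mR^d\times\mR^d$ be compact and nonempty, with $\Lambda(K)<\lambda$. For some $n$ there are $\bmu_0,\bmu_1\in\cF$ whose optimal plan is unique and has support containing $K$. If $K$ is the closure of its interior, the support can be made equal to $K$.
\item[(c)] For every $n\ge2$, equality in \eqref{eq:new} occurs for some optimal plan.
\end{enumerate}
\end{thm}

Longer cycles carry more information than \eqref{eq:new}, even on the line. The points $(0,0)$, $(4,-1)$, $(1,-4)$ satisfy \eqref{eq:new} with $\lambda=2$, but their cyclic sum is $7>3\lambda$. By (b), no further restriction valid for all $n$ can exclude a compact set with $\Lambda<\lambda$.

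Part (b) rests on the following statement: any transport map that lies in $K$ can be made optimal by a suitable choice of directions.

\begin{prop}\label{prop:universal}
Let $K$ be as in Theorem \ref{thm:mono}(b). There is an $n$ with the following property. Suppose that a Borel map $R$ pushes a probability density $\rho_1$ forward to a density $\rho_0$, and that $(R(y),y)\in K$ for $\rho_1$-a.e.\ $y$. Then there are $\bmu_0,\bmu_1\in\cF$, of rank at most one and with traces $\rho_0,\rho_1$, whose optimal plan is unique and has as its trace the law of $(R(y),y)$ under $\rho_1$.
\end{prop}

\begin{proof}
We begin with a discontinuous variant of Assouad's embedding \cite{Assouad}. Let $\omega_k(x)\in\{0,1\}^d$, $k\ge1$, be the binary digits of $x\in[0,1)^d$. Define $e(x)=(e_0(x),\dots,e_3(x))\in\mR^{4d}$ by
\[
e_j(x)=\sum_{k\equiv j\ ({\rm mod}\ 4)}2^{-k/2}\omega_k(x).
\]
If the digits of $x$ and $x'$ first differ at place $k$, then $|x-x'|\le\sqrt d\,2^{1-k}$, whereas
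\[
|e(x)-e(x')|\ge2^{-k/2}\big(1-\tfrac14-\tfrac1{16}-\cdots\big)=\tfrac23\,2^{-k/2}.
\]
Let $P_0(x)$ be the orthogonal projector onto the vector $(1,e(x))$. Since $e$ is bounded, Lagrange's identity gives a constant $c=c(d)>0$ with
\[
1-\langle P_0(x),P_0(x')\rangle\ge\frac{|e(x)-e(x')|^2}{(1+|e(x)|^2)(1+|e(x')|^2)}\ge c\,|x-x'| .
\]

Put $\varepsilon=\Lambda(K)$, let $|y|\le L$ on $K$, and choose $\delta>0$ with $\lambda c/\delta>2L$. Cover the first projection of $K$ by finitely many disjoint half-open cubes of side $\delta$. On each cube let $P(x)$ be $P_0$, rescaled to that cube, using mutually orthogonal subspaces for different cubes. This fixes $n$. For distinct $x,x'$ in the union of the cubes,
\begin{equation}\label{eq:sep}
\lambda\big(1-\langle P(x),P(x')\rangle\big)>\min\{\varepsilon,\,2L|x-x'|\},
\end{equation}
because the left side equals $\lambda$ for different cubes and is at least $\lambda c|x-x'|/\delta$ within a cube. Let $u$ be an $L$-Lipschitz function satisfying \eqref{eq:subdiff} for $K$. Then
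\begin{equation}\label{eq:gain}
y\cdot(x'-x)+u(x)-u(x')\le\min\{\varepsilon,\,2L|x-x'|\}\qquad\text{for }(x,y)\in K .
\end{equation}

Set $\bmu_0(x)=\rho_0(x)P(x)$ and $\bmu_1(y)=\rho_1(y)P(R(y))$. By \eqref{eq:rigid}, plans correspond to scalar plans $\pi$ between $\rho_0$ and $\rho_1$, with $A=P(x)$ and $B=P(R(y))$. Under any such $\pi$, the points $x$ and $R(y)$ have the same law. Hence the cost of $\pi$, minus the cost of the plan $x=R(y)$, equals
\[
2\int\Big[\lambda\big(1-\langle P(x),P(R(y))\rangle\big)-y\cdot(x-R(y))-u(R(y))+u(x)\Big]d\pi .
\]
The integrand vanishes when $x=R(y)$. By \eqref{eq:sep} and \eqref{eq:gain}, it is positive otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
(a) Since $\cD$ is compact, each $(x_i,y_i)\in\cS$ is the projection of a point $(x_i,A_i,y_i,B_i)$ in the support of the lift. By Lemma \ref{lem:lift},
\begin{equation}\label{eq:lifted}
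\sum_{i=1}^k y_i\cdot(x_{i+1}-x_i)\le\lambda\sum_{i=1}^k\langle B_i,A_i-A_{i+1}\rangle\le k\lambda .
\end{equation}
The case $k=2$ is \eqref{eq:new}.

(b) Replacing $K$ by its closed $\eta$-neighborhood increases $\Lambda$ by $O(\eta)$. We may thus assume that $K$ is the closure of its interior. Choose half-open dyadic cubes $I_j\times J_j\subset K$, $j\ge1$, of side at most one, such that $|J_{j+1}|\le|J_j|/3$ and every open set meeting $K$ contains one of them. The sets $J_j'=J_j\setminus\bigcup_{i>j}J_i$ are disjoint, and $|J_j'|\ge|J_j|/2$. Let $\rho_1$ be the uniform density on their union.

Take any integers $1\le n_1<n_2<\cdots$. The map
\begin{equation}\label{eq:digits}
R_0(y)=\sum_{k\ge1}2^{-k}\omega_{n_k}(y)
\end{equation}
preserves Lebesgue measure on the unit cube. On $J_j'$, let $R$ be $R_0$, rescaled to a map from $J_j$ to $I_j$. The image of $\rho_1$ under $R$ is a countable sum of absolutely continuous measures, so it has a density. The law of $(R(y),y)$ is carried by $K$ and charges each $I_j\times J_j$, so its support is $K$. Now apply Proposition \ref{prop:universal}.

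(c) See Section \ref{sec:example}.
\end{proof}

\subsection{Thin optimal plans}

The supports just constructed have interior points, but the plans themselves are thin. We show next that a thin optimal plan is always available. For a continuous non-decreasing function $h$ with $h(0)=0$, let $\cH^h$ be the Hausdorff measure with gauge $h$.

\begin{thm}\label{thm:thin}
Let $d\ge1$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] For all $n$ and all $\bmu_0,\bmu_1\in\cF$, every extreme point of $\cO$ is thin, and the thin optimal plans form a dense $G_\delta$ subset of $\cO$. In particular, a unique optimal plan is thin.
\item[(b)] If $h(r)/r^{2d}\to\infty$ as $r\to0$, then the unique optimal plan in Theorem \ref{thm:mono}(b) can be chosen to vanish on all $\cH^h$-null sets. In particular, it can be chosen to vanish on all sets of Hausdorff dimension less than $2d$.
\end{enumerate}
\end{thm}

The first assertion is a matrix-valued form of Lindenstrauss' theorem \cite{Lindenstrauss}. We perturb the plan on translates of a set near a Lebesgue point, as Korman and McCann do for scalar densities \cite{KM}. Here the grid of translates must be large enough to accommodate the matrix constraints.

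\begin{proof}
(a) Suppose that $(A\pi,B\pi)\in\cO$ is not thin. Then $\pi\ge\varepsilon 1_E\,dxdy$ for some $\varepsilon>0$ and some Borel set $E$ with $|E|>0$. Choose an integer $N$ with $M:=N^d>2n^2$. By the Lebesgue density theorem, there is a half-open cube $Q=I\times J$ with $|Q\setminus E|<|Q|/M^2$. Cut $I$ and $J$ into congruent half-open cubes $I_0+p_i$ and $J_0+q_j$, $1\le i,j\le M$. Let $E_0$ consist of those $(x,y)\in I_0\times J_0$ for which all the points $z_{ij}=(x+p_i,y+q_j)$ lie in $E$. Then $|E_0|\ge|Q|/M^2-|Q\setminus E|>0$.

For each $(x,y)\in E_0$, consider the system
\[
\sum_j\eta_{ij}A(z_{ij})=0\quad(1\le i\le M),\qquad
\sum_i\eta_{ij}B(z_{ij})=0\quad(1\le j\le M).
\]
It has $2Mn^2$ real equations and $M^2>2Mn^2$ real unknowns. Gaussian elimination gives a solution with $\max|\eta_{ij}|=1$ that is a Borel function of $(x,y)$. Put $\eta(z_{ij})=\eta_{ij}(x,y)$, and $\eta=0$ elsewhere. Then $\int\eta A\,dy=0$ for all $x$, and $\int\eta B\,dx=0$ for all $y$. The positive measures $\pi_\pm=\pi\pm\varepsilon\eta\,dxdy$ therefore define two distinct plans $(A\pi_\pm,B\pi_\pm)$. Their costs average to the minimum, so both are optimal, and the given plan is not extreme. By Lemma \ref{lem:lift} and the Krein--Milman theorem, thin optimal plans exist for all marginals.

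To prove density, take $\bm\in\cO$ and partition $\mR^{2d}$ into half-open cubes $Q=I\times J$ of side $\delta$. Each nonzero restriction $\bm|_Q$ has, up to normalization, marginals in $\cF$. Replace it by a thin optimal plan with the same marginals. The replacement is again concentrated on $Q$ and costs no more. The sum of the replacements is thus a thin element of $\cO$. Its partial traces give each cube the same mass as those of $\bm$, so it converges weakly to $\bm$ as $\delta\to0$.

Finally, $\pi$ is thin if and only if, for each $k$, there is an open set $U$ with $|U|<2^{-k}$ and $\pi(U)>1-2^{-k}$. For fixed $k$ this is a weakly open condition on $\pi$.

(b) In \eqref{eq:digits}, choose $n_k$ so large that $2^{2dN}h(2^{-N})\ge2^{dk}$ for all $N\ge n_k$. Let $k_N$ be the number of indices $k$ with $n_k\le N$. Requiring $(R_0(y),y)$ to lie in a given dyadic cube of side $2^{-N}$ prescribes, up to a null set, $2N-k_N$ of the digits of $y$. This event has measure at most $2^{-d(2N-k_N)}$. Since $k_N$ is non-decreasing, the part of the plan with $y\in J_j'$ gives each dyadic cube of side $2^{-N}$ a mass at most
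\[
C_j2^{-d(2N-k_N)}\le C_j\,h(2^{-N})
\]
for large $N$, where $C_j$ accounts for the rescaling. A set of diameter $r\in[2^{-N},2^{1-N})$ meets at most $3^{2d}$ such cubes, so its mass is at most $3^{2d}C_jh(r)$. Each part, and hence the whole plan, vanishes on $\cH^h$-null sets. For the last assertion take $h(r)=r^{2d}\log(1/r)$ near zero.
\end{proof}

\subsection{Thick optimal plans}

In view of Theorem \ref{thm:thin}, one might expect optimal plans that are not thin to be exceptional. This is so for the restricted problem of \cite[Section IV-A]{NGT}, where one imposes $A=a(x)$ and $B=b(y)$, with $a=\bmu_0/\tr\bmu_0$ and $b=\bmu_1/\tr\bmu_1$ (given a fixed value in $\cD$ where the trace vanishes). By \eqref{eq:rigid}, this is no restriction for marginals of rank at most one.

\begin{prop}\label{prop:countable}
Fix $\bmu_0,\bmu_1\in\cF$. For all but countably many $\lambda>0$, every optimal plan of the restricted problem is thin.
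\end{prop}

\begin{proof}
For each exceptional $\lambda$ choose an optimal plan that is not thin, and let $\gamma_\lambda$ be its lift. Every measure with the same two marginals as $\gamma_\lambda$ is the lift of a restricted plan. Hence \eqref{eq:lifted} holds on the support of $\gamma_\lambda$. Let $E_\lambda$ be the Borel set of $(x,y)$ such that $(x,a(x),y,b(y))$ lies in this support. It carries the plan, so $|E_\lambda|>0$. If $\{x,x'\}\times\{y,y'\}\subset E_\lambda$, the first inequality in \eqref{eq:lifted}, applied to both diagonals, gives
\[
(x-x')\cdot(y-y')+\lambda\langle a(x)-a(x'),b(y)-b(y')\rangle=0 .
\]
Suppose that $E=E_\lambda\cap E_{\lambda'}$ has positive measure for some $\lambda\ne\lambda'$. The function $\int1_E(x,y)1_E(x',y)\,dy$ has a positive integral in $(x,x')$, and hence so does its square. Thus the quadruples with $\{x,x'\}\times\{y,y'\}\subset E$ form a set of positive measure. All of them satisfy $(x-x')\cdot(y-y')=0$, which is impossible. So the sets $E_\lambda$ have positive measure and pairwise null intersections, and there are only countably many of them.
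\end{proof}

For the full problem \eqref{eq:cost}, with positive definite marginals, the situation is different.

\begin{thm}\label{thm:thick}
Let $d=1$, $n=2$ and $\bar\lambda>0$. There are compact intervals $I,J$, real-analytic positive definite densities $\bar\bmu_0$ on $I$ and $\bar\bmu_1$ on $J$ of unit mass, and $\delta>0$, with the following property. Let $\bmu_0,\bmu_1\in\cF$ be continuous on $I$ and $J$, respectively, and zero elsewhere, and suppose that
\[
\max_I\|\bmu_0-\bar\bmu_0\|_{\rm F}+\max_J\|\bmu_1-\bar\bmu_1\|_{\rm F}+|\lambda-\bar\lambda|<\delta .
\]
Then some optimal plan has trace $\rho(x,y)\,dxdy$, with $\rho$ continuous and strictly positive on $I\times J$.
\end{thm}

\begin{proof}
The proof is given in the appendix.
\end{proof}

By Theorem \ref{thm:thin}, all these problems also have thin optimal plans. Uniqueness therefore fails on an open set of data.

\section{Example}\label{sec:example}

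We show that one plan can both attain the bound \eqref{eq:new} and have a density. Let $d=1$ and $n=2$. Let $\sigma_0$ be the identity and $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ the Pauli matrices. Elements of $\cD$ correspond to vectors in the closed unit ball of $\mR^3$ through
\begin{equation}\label{eq:bloch}
A=\tfrac12(\sigma_0+\alpha\cdot\sigma),\qquad B=\tfrac12(\sigma_0+\beta\cdot\sigma),\qquad
\|A-B\|_{\rm F}^2=\tfrac12|\alpha-\beta|^2,
\end{equation}
and unit vectors correspond to matrices of rank one. Put $w=\sqrt{\lambda/2}$. Take marginals of rank one whose traces are uniform on $[-w,w]$ and whose directions are
\[
\alpha(x)=\Big(\frac xw,\sqrt{1-\frac{x^2}{w^2}},\,0\Big),\qquad
\beta(y)=\Big(-\frac yw,\,0,\sqrt{1-\frac{y^2}{w^2}}\Big).
\]
By \eqref{eq:rigid}, the integrand of \eqref{eq:cost} is
\[
(x-y)^2+\lambda\big(1+xy/w^2\big)=x^2+y^2+\lambda .
\]
Every plan is therefore optimal, including the one that is uniform on the square $[-w,w]^2$. This square has area $2\lambda$, and its corners $(-w,w)$ and $(w,-w)$ give equality in \eqref{eq:new}. For $n>2$, pad the matrices with zeros. For $d>1$, multiply both marginals by the same density in the other coordinates and leave those coordinates unmoved. This proves Theorem \ref{thm:mono}(c).

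The constant cannot be lowered even for densities that are smooth and positive definite on all of $\mR$. Fix $0<\ell<\sqrt{2\lambda}$ and mutually orthogonal rank-one projectors $E_1,E_2$. Let $g_\varepsilon$ be the centered Gaussian density of variance $\varepsilon$, and set
\[
\bmu_0^\varepsilon(x)=\frac{1-\varepsilon}2\big(g_\varepsilon(x)E_1+g_\varepsilon(x-\ell)E_2\big)+\frac\varepsilon n\,g_1(x)\,{\rm Id}.
\]
Define $\bmu_1^\varepsilon$ by exchanging $E_1$ and $E_2$. Translating the two peaks costs at most $\ell^2$. As $\varepsilon\to0$, the lifts of optimal plans are tight. Any limit $\gamma$ costs at most $\ell^2$ and satisfies \eqref{eq:marg} for the limiting two-point marginals. By the argument for \eqref{eq:rigid}, $\gamma$ pays $2\lambda>\ell^2$ per unit mass where $x=y$, and $\ell^2$ where $x\ne y$. It must therefore put mass $\frac12$ over each of $(0,\ell)$ and $(\ell,0)$. So the supports of the optimal plans contain pairs of points for which the left side of \eqref{eq:new} tends to $\ell^2$, and $\ell^2$ can be taken arbitrarily close to $2\lambda$.

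\section{Conclusions}

With a cost of rotation, the subdifferentials of scalar OMT are replaced by $\lambda$-subdifferentials, and the sharp two-point bound is $2\lambda$. Thin optimal plans always exist, though they may be forced to have full Hausdorff dimension. Optimal plans with a density also occur, and for positive definite marginals they can be stable.

Two questions remain. In Theorem \ref{thm:mono}(b) the size $n$ depends on $K$ and $\lambda$, and we have not characterized the supports for a fixed $n$, or those with $\Lambda=\lambda$. Also, the stability in Theorem \ref{thm:thick} is proved only for complex $2\times2$ densities on the line, which is the setting of the numerical example in \cite{NGT}. We do not know whether it holds for larger $n$ or $d$.

\section{Appendix: proof of Theorem \ref{thm:thick}}

We construct a family of functions $A(x,y)$, $B(x,y)$, depending on $13$ parameters, for which every density $\rho$ on $I\times J$ gives a plan that is optimal between its own marginals. Varying $\rho$ moves the marginals in all but $13$ directions, and varying the parameters supplies the missing ones.

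We use the coordinates \eqref{eq:bloch} and identify $\frac12(\xi_0\sigma_0+\xi\cdot\sigma)$ with $(\xi_0,\xi)\in\mR^4$. Put $\kappa=\lambda/2$ and $\bar\kappa=\bar\lambda/2$. The integrand of \eqref{eq:cost} is then $x^2+y^2+2\big(\frac\kappa2|\alpha-\beta|^2-xy\big)$.

\subsection{A sufficient condition for optimality}

Suppose that continuous scalar functions $f(x),g(y)$ and continuous curves $u(x),v(y)$ in $\mR^3$ satisfy
\begin{equation}\label{eq:focal}
|u(x)+v(y)|=D(x,y):=f(x)+g(y)-xy>0\qquad\text{on }I\times J .
\end{equation}
(Without the term $xy$, this is the classical distance property of a pair of focal conics.) Fix $w\in\mR^3$ and define
\begin{equation}\label{eq:ab}
\alpha(x,y)=\frac{u(x)+v(y)}{D(x,y)},\qquad\beta(x,y)=\alpha(x,y)+\frac{v(y)-w}\kappa .
\end{equation}
For all $a,b$ in the unit ball we have
\[
\frac\kappa2|a-b|^2\ge(v-w)\cdot(b-a)-\frac{|v-w|^2}{2\kappa},\qquad D\ge(u+v)\cdot a,
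\]
and both become equalities at $(a,b)=(\alpha,\beta)$. Adding them gives
\[
\frac\kappa2|a-b|^2-xy\ge\Big[(u(x)+w)\cdot a-f(x)\Big]+\Big[(v(y)-w)\cdot b-g(y)-\frac{|v(y)-w|^2}{2\kappa}\Big].
\]
The integral of the right side against a plan depends only on the marginals of that plan. Consequently, if $|\beta|\le1$ on $I\times J$, then any probability density $\rho$ on $I\times J$, together with the directions \eqref{eq:ab}, is an optimal plan between its own marginals.

\subsection{A family of solutions}

Let $\theta=(t,\ell_1,\ell_2,\ell_3)\in\mR\times(\mR^4)^3=\mR^{13}$ be close to the point $\bar\theta$ given by
\[
t=0,\qquad\ell_1=(0,0,1,0),\qquad\ell_2=0,\qquad\ell_3=(1,-2,0,0).
\]
Write $\psi=(1,y,y^2,s)$, and set
\begin{equation}\label{eq:v}
g=ty,\qquad v=(\ell_1\cdot\psi,\ \ell_2\cdot\psi,\ s),\qquad\text{where $s$ solves }|v|^2=\ell_3\cdot\psi .
\end{equation}
At $\bar\theta$ the last equation is $y^4+s^2=1-2y$, which has the simple root $s=1$ at $y=0$. By the implicit function theorem, it defines an analytic function $s$ of $(\theta,y)$ near $(\bar\theta,0)$.

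For any $f\in\mR$ and $u\in\mR^3$, expanding the squares gives $|u+v|^2-(f+g-xy)^2=G\cdot\psi$, where
\[
G=\big(|u|^2-f^2,\ 2f(x-t),\ -(x-t)^2,\ 2u_3\big)+2u_1\ell_1+2u_2\ell_2+\ell_3
\]
does not depend on $y$. At $\bar\theta$,
\[
G=\big(|u|^2-f^2+1,\ 2fx-2,\ 2u_1-x^2,\ 2u_3\big).
\]
For $x$ near $\frac12$, this vanishes at $f=1/x$ and $u=(x^2/2,r(x),0)$, where
\[
r(x)=\sqrt{x^{-2}-x^4/4-1}>0 .
\]
The Jacobian determinant of $G$ in $(f,u)$ is $\pm16xr\ne0$ there. Hence $G=0$ defines analytic functions $f,u$ of $(\theta,x)$ near $(\bar\theta,\frac12)$. Since $D=2$ at $(\theta,x,y)=(\bar\theta,\frac12,0)$, equation \eqref{eq:focal} holds near that point. At $\bar\theta$ we have
\begin{equation}\label{eq:base}
D=\frac1x-xy,\qquad u+v=\Big(\frac{x^2}2+y^2,\ r(x),\ s(y)\Big),\qquad s(y)=\sqrt{1-2y-y^4}.
\end{equation}

Fix $w$ so that $\beta=0$ at $(\theta,\kappa,x,y)=(\bar\theta,\bar\kappa,\frac12,0)$. Choose compact intervals $I$ and $J$, centered at $\frac12$ and $0$, so small that $x,r,s$ are positive on them, and that \eqref{eq:focal} and $|\beta|<1$ hold on a neighborhood of $I\times J$ for all $(\theta,\kappa)$ near $(\bar\theta,\bar\kappa)$. The marginals of the plan with density $\rho\in C(I\times J)$ are
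\[
\cM(\theta,\rho,\kappa)=\Big(\int_J\rho\,(1,\alpha)\,dy,\ \int_I\rho\,(1,\beta)\,dx\Big).
\]
This map is linear in $\rho$, with coefficients smooth in $(\theta,\kappa)$. It is thus a $C^1$ map into the Banach space
\[
\cX=\Big\{\big((\xi_0,\xi),(\zeta_0,\zeta)\big)\in C(I;\mR^4)\times C(J;\mR^4)\ \Big|\ \int_I\xi_0\,dx=\int_J\zeta_0\,dy\Big\}.
\]
Let $\bar\rho$ be the uniform probability density on $I\times J$, and define $(\bar\bmu_0,\bar\bmu_1)=\cM(\bar\theta,\bar\rho,\bar\kappa)$. Both marginals are real-analytic. The second is positive definite because $|\beta|<1$. By \eqref{eq:base}, for each $x$ the unit vector $\alpha(x,\cdot)$ takes two linearly independent values. Its average therefore has length less than one, and $\bar\bmu_0$ is positive definite as well.

\subsection{Variation of the density}

Let $\cL\rho=\cM(\bar\theta,\rho,\bar\kappa)$. We claim that the range of $\cL$ has codimension at most $13$ in $\cX$.

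The functions $r^2$ and $s^2$ at $\bar\theta$ are rational, and negative for large arguments. Hence neither $r$ nor $s$ agrees with a real rational function on an interval. It follows that the five functions
\[
(\phi_1,\dots,\phi_5)=(1,\ x^2,\ r,\ 1/x,\ x)
\]
are linearly independent on $I$, and that $1,y,y^2,y^3,s,ys$ are linearly independent on $J$. Write $\rho=D\omega$, and introduce the moments
\begin{equation}\label{eq:moments}
p_k(x)=\int_J\omega\,\psi_k\,dy\quad(1\le k\le4),\qquad q_j(y)=\int_I\omega\,\phi_j\,dx\quad(1\le j\le5).
\end{equation}
By \eqref{eq:base},
\begin{align*}
\int_J\rho\,(1,\alpha)\,dy&=\big(p_1/x-xp_2,\ \ x^2p_1/2+p_3,\ \ rp_1,\ \ p_4\big),\\
\int_I\rho\,(1,\alpha)\,dx&=\big(q_4-yq_5,\ \ q_2/2+y^2q_1,\ \ q_3,\ \ sq_1\big).
\end{align*}
Moreover, $(1,\beta)$ is obtained from $(1,\alpha)$ by an invertible matrix that depends only on $y$. Since $x,r,s$ do not vanish, $\cL$ agrees, up to an automorphism of $C(I;\mR^4)\times C(J;\mR^4)$, with the map
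\begin{equation}\label{eq:reduced}
\omega\mapsto(p_1,p_2,p_3,p_4;\ q_1,q_2,q_3,\tilde q),\qquad\tilde q=q_4-yq_5 .
\end{equation}

Given continuous functions $p_k$ and $q_j$, the system \eqref{eq:moments} has a continuous solution $\omega$ provided that
\begin{equation}\label{eq:compat}
\int_Ip_k\phi_j\,dx=\int_Jq_j\psi_k\,dy\qquad\text{for all }j,k .
\end{equation}
Indeed, call the common value $c_{jk}$, and take continuous functions $\phi_j^*$ and $\psi_k^*$ that are biorthogonal in $L^2$ to the $\phi_j$ and the $\psi_k$. A solution is
\[
\omega=\sum_kp_k(x)\psi_k^*(y)+\sum_j\phi_j^*(x)q_j(y)-\sum_{j,k}c_{jk}\phi_j^*(x)\psi_k^*(y).
\]
Now prescribe the eight functions on the right of \eqref{eq:reduced}. We look for $q_5$ such that \eqref{eq:compat} holds with $q_4=\tilde q+yq_5$. The equations with $j\le3$ are $12$ linear conditions on the prescribed functions. Those with $j=5$ specify the integrals of $q_5$ against $1,y,y^2,s$. Those with $j=4$ specify its integrals against $y,y^2,y^3,ys$. By linear independence, a continuous $q_5$ exists as soon as the two values specified for $y$ agree and the two specified for $y^2$ agree. These are two more linear conditions.

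Thus the range of $\cL$ has codimension at most $14$ in $C(I;\mR^4)\times C(J;\mR^4)$. It is contained in the hyperplane $\cX$, and the claim follows.

\subsection{Variation of the parameters}

Keep $\rho=\bar\rho$ and $\kappa=\bar\kappa$, and let a dot denote the derivative at $\bar\theta$ in a direction $\dot\theta\in\mR^{13}$. We claim that $\dot\cM$ lies in the range of $\cL$ only if $\dot\theta=0$.

Differentiating $u+v=D\alpha$, $|\alpha|=1$ and \eqref{eq:ab} gives
\begin{equation}\label{eq:dots}
\dot u+\dot v=(\dot f+\dot g)\alpha+D\dot\alpha,\qquad\alpha\cdot\dot\alpha=0,\qquad\dot\beta=\dot\alpha+\dot v/\bar\kappa .
\end{equation}
Consider the linear functional on $\cX$ given by
\[
\Phi=\int_I\big(\dot u\cdot\xi-\dot f\xi_0\big)\,dx+\int_J\Big(\dot v\cdot\zeta-\Big(\dot g+\frac{\dot v\cdot(v-w)}{\bar\kappa}\Big)\zeta_0\Big)\,dy .
\]
By \eqref{eq:ab} and \eqref{eq:dots}, every $\rho\in C(I\times J)$ satisfies
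\[
\Phi(\cL\rho)=\iint\rho\,\big((\dot u+\dot v)\cdot\alpha-\dot f-\dot g\big)\,dxdy=0,
\]
whereas
\[
\Phi(\dot\cM)=\iint\bar\rho\,\big(\dot u\cdot\dot\alpha+\dot v\cdot\dot\beta\big)\,dxdy
=\iint\bar\rho\,\Big(D|\dot\alpha|^2+\frac{|\dot v|^2}{\bar\kappa}\Big)\,dxdy .
\]
If $\dot\cM$ is in the range of $\cL$, it follows that $\dot\alpha=0$ and $\dot v=0$.

From $\dot v=0$ we get $\dot s=0$. Differentiating \eqref{eq:v} then gives $\dot\ell_i\cdot\psi=0$ on $J$, so $\dot\ell_i=0$ for $i=1,2,3$. Next, \eqref{eq:dots} reduces to $\dot u(x)=(\dot f(x)+\dot t\,y)\,\alpha(x,y)$. Since $\alpha(x,\cdot)$ takes two linearly independent values, $\dot u=0$. Hence $\dot f(x)+\dot t\,y$ vanishes identically, and $\dot t=0$. This proves the claim.

\subsection{Completion of the proof}

The map $\dot\theta\mapsto\dot\cM$ embeds $\mR^{13}$ in the quotient of $\cX$ by the range of $\cL$. This quotient has dimension at most $13$, so the embedding is onto. Consequently the map
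\[
(\theta,\rho,\kappa)\mapsto\big(\cM(\theta,\rho,\kappa),\kappa\big)\in\cX\times\mR
\]
has a surjective derivative at $(\bar\theta,\bar\rho,\bar\kappa)$. Apply Graves' theorem to a neighborhood of this point on which $\rho>\bar\rho/2$, $|\beta|<1$ and \eqref{eq:focal} hold. For small $\delta$, any data as in Theorem \ref{thm:thick} satisfy $(\bmu_0,\bmu_1)=\cM(\theta,\rho,\lambda/2)$ for some $(\theta,\rho,\lambda/2)$ in that neighborhood. The plan with density $\rho$ and directions \eqref{eq:ab} has these marginals, and it is optimal by the sufficient condition above. \qed

\end{document}
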